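\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}^2}
\newcommand{\Sp}{\mathcal{S}^2}
\newcommand{\KK}{\mathcal{K}^2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Existence and Uniqueness for Discounted Infinite Horizon BSDEs with Oblique Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of El Asri and Ourkiya that the infinite horizon system of obliquely reflected backward stochastic differential equations (RBSDEs) of optimal switching has a unique continuous square integrable solution. The discount rate is any positive number. The switching costs are positive constants satisfying the triangle inequality. The $i$-th generator is square integrable at the origin and Lipschitz in $(y^1,\dots,y^m,z^i)$, with a deterministic, bounded, square integrable coefficient. The proof uses a penalization whose solutions already satisfy the constraint, and a maximum principle drawn from Tanaka's formula. It needs neither switching strategies nor any earlier theorem on BSDEs.
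\end{abstract}

\section{Introduction}

Let $\I:=\{1,\dots,m\}$ with $m\ge2$, and let $r>0$. Our subject is the following system for $(Y^i,Z^i,K^i)_{i\in\I}$, in which $Y=(Y^1,\dots,Y^m)$ and $t\ge0$:
\begin{equation}\label{rbsde}
\begin{cases}
\displaystyle e^{-rt}Y^i_t=\int_t^\infty e^{-rs}f_i(s,X_s,Y_s,Z^i_s)\,ds+K^i_\infty-K^i_t-\int_t^\infty e^{-rs}Z^i_s\,dB_s,\\[2mm]
\displaystyle \lim_{t\to\infty}e^{-rt}Y^i_t=0,\qquad Y^i_t\ge\max_{j\ne i}(Y^j_t-g_{ij}),\\[2mm]
\displaystyle \int_0^\infty e^{-rs}\Big\{Y^i_s-\max_{j\ne i}(Y^j_s-g_{ij})\Big\}\,dK^i_s=0.
\end{cases}
\end{equation}
Here $B$ is a Brownian motion, $X$ is a given state process and each $K^i$ is non-decreasing. In the associated control problem, $f_i$ is the running reward in mode $i$ and $g_{ij}$ is the price of passing from $i$ to $j$.

Scalar RBSDEs go back to El Karoui et al.\ \cite{EKPPQ}, and Hamad\`ene and Jeanblanc \cite{HJ} applied them to switching between two modes. In finite horizon, Hu and Tang \cite{HT} solved the system by penalization, and Hamad\`ene and Zhang \cite{HZ} by a monotone iteration of scalar RBSDEs. Both works obtain uniqueness by identifying $Y$ with the value of a switching problem. Chassagneux, Elie and Kharroubi \cite{CEK} allowed an arbitrary Lipschitz dependence on $y$. They freeze that variable, solve the frozen system by the earlier results, and derive a contraction from the switching representation. Theirs is the simplest earlier route that we know.

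In infinite horizon, El Asri \cite{E} treated generators independent of $(y,z)$, and Aazizi and Fakhouri \cite{AF} studied generators depending on $(y^i,z^i)$. Existence and uniqueness for \eqref{rbsde} is the main theorem of El Asri and Ourkiya \cite[Theorem 4.1]{EO}. Their argument follows \cite{HT} and \cite{CEK} and has four ingredients:
\begin{itemize}
\item[-] an estimate of order $1/n$ on the violation of the constraint by the $n$-th penalized solution, which is the longest part;
\item[-] a comparison theorem for the penalized systems;
\item[-] a representation by switched BSDEs, which requires the construction of an admissible optimal strategy;
\item[-] an auxiliary third RBSDE, through which two solutions are compared.
\end{itemize}

Our contribution is a simpler proof of that theorem. The first ingredient disappears because we replace the usual penalized generator by
\[
\max_{j\in\I}\big\{f_j-ne^{-t}(y^i-y^j+g_{ij})\big\},
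\]
with every $f_j$ evaluated at $z^i$. The resulting solutions satisfy the constraint \emph{exactly}. Their drivers therefore lie between $f_i$ and $\max_jf_j$, and bounds uniform in $n$ are immediate. The other three ingredients are replaced by one maximum principle, Lemma \ref{lem:max}. It gives the constraint, the monotonicity in $n$, and the estimate of the difference of two solutions.

The proof works for every $r>0$ and every bounded, square integrable Lipschitz coefficient $u(t)$, whereas the argument in \cite{EO} takes $r$ large and uses a smallness condition on $\int u^2$. The triangle inequality for the costs need not be strict. We also obtain an explicit bound on the density of $K$.

Several ideas are borrowed. Freezing $y$ is the idea of \cite{CEK}, and the outline of the existence proof (penalize, bound, take a monotone limit) is that of \cite{HT}. Approximating an obstacle problem from inside the constraint goes back to Lewy and Stampacchia, see \cite[Chapter IV]{KS}. For $m=2$ our penalty has the form of the shifted penalty of Ito and Kunisch \cite{ItK}. The choice of an index in Lemma \ref{lem:index} is the device used to compare viscosity solutions of switching systems, see Ishii and Koike \cite{IK}. Decomposing a maximum by Tanaka's formula is standard for ranked semimartingales \cite{BG}, and Lemma \ref{lem:lin} is a version of the classical estimate for Lipschitz BSDEs \cite{PP}. What we have not seen elsewhere is the penalized system above and the use of these devices to avoid the switching representation.

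Section 2 fixes the setting. Section 3 solves the system with $y$ frozen in the generator, and Section 4 deduces the theorem.

\section{Notations and Assumptions}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space, with augmented natural filtration $(\F_t)_{t\ge0}$, and let $X$ be a continuous adapted process in $\R^k$. We write $|\cdot|$ for Euclidean norms and use the following spaces, in whichever dimension the context requires.
\begin{itemize}
\item[-] $\MM$ is the Hilbert space of progressive processes with $\|\phi\|^2:=\E\int_0^\infty|\phi_t|^2dt<\infty$. Its inner product is $(\cdot\,,\cdot)_{\MM}$.
\item[-] $\Sp$ consists of the continuous adapted processes with $\E\sup_{t\ge0}|Y_t|^2<\infty$.
\item[-] $\KK$ consists of the non-decreasing $K\in\Sp$ with $K_0=0$.
\end{itemize}
A \emph{solution} always has $(Y^i,Z^i,K^i)\in\Sp\times\MM\times\KK$ for each $i$. Paths with jumps are treated in Remark \ref{rem:jumps}.

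Throughout, $r>0$ and $u:[0,\infty)\to[0,\infty)$ is a bounded Borel function with $\int_0^\infty u^2(t)dt<\infty$. Our assumptions are the following.
\begin{itemize}
\item[$\mathbf{[H1]}$] For $i\in\I$ and $(y,z)\in\R^m\times\R^d$, the process $f_i(\cdot,X_\cdot,y,z)$ is progressive. Moreover $f_i(\cdot,X_\cdot,0,0)\in\MM$, and
\[
|f_i(t,x,y,z)-f_i(t,x,\bar y,\bar z)|\le u(t)\big(|y-\bar y|+|z-\bar z|\big).
\]
\item[$\mathbf{[H2]}$] The costs are constants with $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{il}\le g_{ij}+g_{jl}$ for all $i,j,l\in\I$.
\end{itemize}
Theorem 4.1 of \cite{EO} assumes in addition that $u$ is integrable and that the triangle inequality is strict for $i\ne j\ne l$. It permits $g_{ii}\ge0$, but the diagonal costs do not occur in \eqref{rbsde}, and setting them to zero gives $\mathbf{[H2]}$.

Replacing $u(t)$ by $u(t)+e^{-t}$, we may suppose that $u>0$. Put $U(t):=\int_0^tu^2(s)ds$ and, for $y\in\R^m$,
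\[
\gamma_{ij}(y):=y^i-y^j+g_{ij},\qquad G_i(y):=\min_{j\ne i}\gamma_{ij}(y).
\]
Thus $G_i(y)$ is the height of $y^i$ above its obstacle. By $\mathbf{[H2]}$,
\begin{equation}\label{tri}
\gamma_{ii}=0,\qquad \gamma_{il}\le\gamma_{ij}+\gamma_{jl}.
\end{equation}

Let $\HH$ be the space of $\R^m$-valued progressive processes $\Gamma$ with $u\Gamma\in\MM$. It contains $\Sp$. For $\Gamma\in\HH$ set $b_i(t,z):=f_i(t,X_t,\Gamma_t,z)$. Then $b_i(\cdot,0)\in\MM$, and $b_i(t,\cdot)$ is $u(t)$-Lipschitz. The frozen system is
\begin{equation}\label{frozen}
\begin{cases}
dY^i_t=\big(rY^i_t-b_i(t,Z^i_t)\big)dt-e^{rt}dK^i_t+Z^i_t\,dB_t,\\[1mm]
G_i(Y_t)\ge0,\qquad \int_0^\infty G_i(Y_t)\,dK^i_t=0.
\end{cases}
\end{equation}
A triple solves \eqref{rbsde} if and only if it solves \eqref{frozen} with $\Gamma=Y$. To see this, integrate $d(e^{-rs}Y^i_s)$ over $[t,T]$ and let $T\to\infty$, noting that $e^{-rT}Y_T\to0$ for every $Y\in\Sp$.

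From stochastic calculus \cite{RY} we use martingale representation, It\^o's formula, Doob's inequality and two further facts. First, $\int Y Z\,dB$ is a martingale on $[0,T]$ when $Y\in\Sp$ and $\E\int_0^T|Z_t|^2dt<\infty$, by the Burkholder--Davis--Gundy inequality. Second, Tanaka's formula states that for a continuous semimartingale $S$,
\begin{equation}\label{tanaka}
dS^+=\one_{\{S>0\}}\,dS+dL,\qquad\text{with $L$ continuous and non-decreasing.}
\end{equation}
An inequality $dP\le dQ$ means that $Q-P$ is non-decreasing.

\section{Existence and Uniqueness for the Frozen RBSDE}

\subsection{Two lemmas}

The first lemma contains all that we need about equations without reflection.

\begin{lemma}\label{lem:lin}
There is a bounded linear map $R:\MM\to\MM\times\MM$ with the following properties.
\begin{itemize}
\item[(a)] For every $\R^m$-valued $\phi\in\MM$, the pair $(Y,Z)=R\phi$ satisfies $Y\in\Sp$,
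\[
dY_t=(rY_t-\phi_t)\,dt+Z_t\,dB_t,\qquad\text{and}\qquad \|Z\|^2\le2(Y,\phi)_{\MM}.
\]
\item[(b)] Let $v\ge0$ be deterministic, bounded and square integrable. There are an equivalent norm $N$ on $\MM\times\MM$ and a constant $C$, depending only on $r$ and $v$, such that for all $\phi,a,y,z\in\MM$,
\[
|\phi|\le a+v(|y|+|z|)\quad\Longrightarrow\quad N(R\phi)^2\le C\|a\|^2+\tfrac12N(y,z)^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Represent the martingale $\E[\int_0^\infty e^{-rs}\phi_sds\,|\,\F_t]$ as a constant plus $\int_0^te^{-rs}Z_sdB_s$, and set $Y_t:=\E[\int_t^\infty e^{-r(s-t)}\phi_sds\,|\,\F_t]$. The pair $R\phi:=(Y,Z)$ is linear in $\phi$ and solves the equation in (a). The Cauchy--Schwarz and Doob inequalities give
\[
\E\sup_{t\ge T}|Y_t|^2\le\frac2r\,\E\int_T^\infty|\phi_s|^2ds,
\]
so $Y\in\Sp$ and $\E|Y_T|^2\to0$. Let $\beta:=2(1+1/r)$ and $w(t):=\exp(\beta\int_0^tv^2(s)ds)$, a bounded function. It\^o's formula for $w|Y|^2$ yields
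\begin{equation}\label{energy}
\E\int_0^Tw\big[(2r+\beta v^2)|Y|^2+|Z|^2\big]dt\le w(T)\,\E|Y_T|^2+2\,\E\int_0^Tw\,Y\cdot\phi\,dt.
\end{equation}
Take first $v=0$. Since $2Y\cdot\phi\le r|Y|^2+|\phi|^2/r$, we get $r\|Y\|^2+\|Z\|^2\le\|\phi\|^2/r$. Thus $R$ is bounded, and letting $T\to\infty$ in \eqref{energy} completes (a).

For (b), put $N(y,z)^2:=\E\int_0^\infty w(r|y|^2+|z|^2)dt$. Since $(|y|+|z|)^2\le\frac\beta2(r|y|^2+|z|^2)$, the hypothesis gives
\[
2Y\cdot\phi\le(r+\beta v^2)|Y|^2+a^2/r+\tfrac12\big(r|y|^2+|z|^2\big).
\]
Insert this in \eqref{energy} and let $T\to\infty$. We obtain (b) with $C=w(\infty)/r$.
\end{proof}

The second lemma says that, to bound a maximum of finitely many processes, it suffices to control at each time the drift of \emph{one} process that attains it.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $W^1,\dots,W^p\in\Sp$ be real processes with
\[
dW^i_t=rW^i_t\,dt-dA^i_t+V^i_t\,dB_t,
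\]
where $V^i\in\MM$ and $A^i$ is continuous, adapted and of finite variation on bounded intervals. Put $D:=\max(0,W^1,\dots,W^p)$ and let $\psi\in\MM$. Suppose that $\{D>0\}$ is covered by progressive sets $E_i\subset\{W^i=D\}$, $1\le i\le p$, such that
\begin{equation}\label{drift}
\one_{E_i}\,dA^i\le\one_{E_i}\big(\psi+u|V^i|\big)dt.
\end{equation}
Then, with $c:=e^{U(\infty)}/r$,
\[
\E D_t^2\le c\,\E\int_t^\infty\psi_s^2\,ds\qquad\text{for all }t\ge0.
\]
In particular, if $\psi=0$ then $W^i\le0$ for every $i$.
\end{lemma}

\begin{proof}
By shrinking the sets $E_i$ we may take them disjoint. By \eqref{tanaka}, $D$ is a continuous semimartingale. The process $S:=D-W^i$ equals $S^+$, so \eqref{tanaka} also shows that $\one_{\{S=0\}}dS=dL^i$ with $L^i$ non-decreasing. As $E_i\subset\{S=0\}$,
\[
\one_{E_i}\,dD=\one_{E_i}\,dW^i+\one_{E_i}\,dL^i,\qquad\text{and hence}\qquad \one_{E_i}\,d\langle D\rangle=\one_{E_i}|V^i|^2dt.
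\]
Outside $\bigcup_iE_i$ we have $D=0$. With the martingale $M:=2\sum_i\int\one_{E_i}DV^idB$, It\^o's formula and \eqref{drift} therefore give
\begin{align*}
d(D^2)&\ge\sum_i\one_{E_i}\big[2rD^2-2D\psi-2uD|V^i|+|V^i|^2\big]dt+dM\\
&\ge\big[(r-u^2)D^2-\psi^2/r\big]dt+dM.
\end{align*}
For $q(t):=e^{U(t)-rt}$ and $T\ge t$, it follows that
\[
q(t)\,\E D_t^2\le q(T)\,\E D_T^2+\frac1r\,\E\int_t^Tq(s)\psi_s^2\,ds.
\]
The first term on the right tends to $0$ as $T\to\infty$, because $D\in\Sp$. Finally, $q(s)\le e^{U(\infty)}q(t)$ for $s\ge t$.
\end{proof}

\subsection{Existence}

Write $h_i(t,z):=\max_{j\in\I}b_j(t,z)-b_i(t,z)$.

\begin{proposition}\label{prop:ex}
Assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$, and let $\Gamma\in\HH$. Then \eqref{frozen} has a solution for which $dK^i_t=e^{-rt}\kappa^i_t\,dt$ with $0\le\kappa^i_t\le h_i(t,Z^i_t)$.
\end{proposition}

\begin{proof}
\noindent\underline{\textbf{Step 1}}: The penalized system.

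For $n\ge1$, $y\in\R^m$ and $z\in\R^d$, define
\[
F^n_i(t,y,z):=\max_{j\in\I}\big\{b_j(t,z)-ne^{-t}\gamma_{ij}(y)\big\}.
\]
This function is $u(t)$-Lipschitz in $z$. The map $F^n(t,y,z):=(F^n_i(t,y,z^i))_{i\in\I}$ on $\R^m\times\R^{m\times d}$ is Lipschitz with coefficient $v(t)=u(t)+2\sqrt m\,ne^{-t}$. Also $F^n_i(\cdot,0,0)$ lies between $b_i(\cdot,0)$ and $\max_jb_j(\cdot,0)$, so it is in $\MM$. By Lemma \ref{lem:lin}(b), applied to differences with $a=0$, the map $(y,z)\mapsto R\big(F^n(\cdot,y,z)\big)$ is a contraction of $\MM\times\MM$. Its fixed point satisfies
\[
(Y^n,Z^n)=R\phi^n,\qquad \phi^{i,n}_t=F^n_i(t,Y^n_t,Z^{i,n}_t).
\]

\medskip
\noindent\underline{\textbf{Step 2}}: The constraint and the a priori bound.

Fix $i\ne j$. If $\gamma_{ij}(y)<0$, then \eqref{tri} gives $\gamma_{il}(y)\le\gamma_{jl}(y)$ for all $l$, and so $F^n_j(t,y,z)\le F^n_i(t,y,z)$ for all $z$. The process $W:=-\gamma_{ij}(Y^n)$ has the form required in Lemma \ref{lem:max}, with
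\[
dA=(\phi^{j,n}-\phi^{i,n}-rg_{ij})\,dt,\qquad V=Z^{j,n}-Z^{i,n}.
\]
On $\{W>0\}$ we have $\phi^{j,n}\le F_i^n(\cdot,Y^n,Z^{j,n})\le\phi^{i,n}+u|V|$. The lemma, with $p=1$ and $\psi=0$, shows that
\begin{equation}\label{inside}
\gamma_{ij}(Y^n_t)\ge0\qquad\text{for all }i,j\in\I\text{ and }t\ge0.
\end{equation}
Together with $\gamma_{ii}=0$, this places $\phi^{i,n}$ between $b_i(\cdot,Z^{i,n})$ and $\max_jb_j(\cdot,Z^{i,n})$. In other words,
\begin{equation}\label{LS}
0\le\kappa^{i,n}:=\phi^{i,n}-b_i(\cdot,Z^{i,n})\le h_i(\cdot,Z^{i,n}).
\end{equation}
In particular $|\phi^n|\le\sqrt m\max_j|b_j(\cdot,0)|+u|Z^n|$. Lemma \ref{lem:lin}(b), now with $v=u$ and $(y,z)=(Y^n,Z^n)$, shows that $Y^n$ and $Z^n$ are bounded in $\MM$ uniformly in $n$. Hence so is $\phi^n$.

\medskip
\noindent\underline{\textbf{Step 3}}: Passage to the limit.

Apply Lemma \ref{lem:max} to $W^i:=Y^{i,n+1}-Y^{i,n}$, $i\in\I$, with $E_i:=\{W^i=D\}$. On $E_i$ we have $W^i\ge W^j$ for every $j$, so $\gamma_{ij}(Y^{n+1})\ge\gamma_{ij}(Y^n)\ge0$. By the definition of $F_i^n$,
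\[
\phi^{i,n+1}-\phi^{i,n}\le u\,|Z^{i,n+1}-Z^{i,n}|\qquad\text{on }E_i.
\]
This is \eqref{drift} with $\psi=0$, so $Y^{i,n+1}\le Y^{i,n}$. Being monotone and bounded in $\MM$, the sequence $(Y^n)$ converges in $\MM$.

Pass to a subsequence along which $\phi^n$ converges weakly to some $\phi\in\MM$, and set $(Y,Z):=R\phi$. A bounded linear map is weakly continuous, so the limit of $Y^n$ is $Y$. By Lemma \ref{lem:lin}(a), $Y\in\Sp$ and
\[
\|Z^n-Z\|^2\le2\,\|Y^n-Y\|\,\|\phi^n-\phi\|\longrightarrow0.
\]
Thus $\kappa^{i,n}$ converges weakly to $\kappa^i:=\phi^i-b_i(\cdot,Z^i)$, and \eqref{LS} gives $0\le\kappa^i\le h_i(\cdot,Z^i)$. The process $K^i_t:=\int_0^te^{-rs}\kappa^i_s\,ds$ is in $\KK$ by the Cauchy--Schwarz inequality, and the first line of \eqref{frozen} holds. From \eqref{inside} we get $G_i(Y)\ge0$ almost everywhere, and then at all times by continuity.

\medskip
\noindent\underline{\textbf{Step 4}}: The minimality condition.

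Where $\kappa^{i,n}_t>0$, the maximum defining $\phi^{i,n}_t$ is attained at some $j\ne i$. For this $j$,
\[
ne^{-t}G_i(Y^n_t)\le ne^{-t}\gamma_{ij}(Y^n_t)=(b_j-b_i)(t,Z^{i,n}_t)-\kappa^{i,n}_t\le h_i(t,Z^{i,n}_t).
\]
Multiplying by $\kappa^{i,n}_t$ and using \eqref{LS}, we obtain
\[
0\le\E\int_0^\infty e^{-t}G_i(Y^n_t)\,\kappa^{i,n}_t\,dt\le\frac1n\,\|h_i(\cdot,Z^{i,n})\|^2\longrightarrow0.
\]
Since $G_i$ is Lipschitz, $e^{-t}G_i(Y^n_t)$ converges strongly in $\MM$ to $e^{-t}G_i(Y_t)$, while $\kappa^{i,n}$ converges weakly to $\kappa^i$. Hence $\E\int_0^\infty e^{-t}G_i(Y_t)\kappa^i_t\,dt=0$. The integrand is non-negative, so $\int_0^\infty G_i(Y_t)\,dK^i_t=0$ almost surely.
\end{proof}

\subsection{Uniqueness}

The largest difference between two solutions is always attained by a component that is not being pushed upwards. This is a consequence of the following fact.

\begin{lemma}\label{lem:index}
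Assume $\mathbf{[H2]}$. Let $y,\bar y\in\R^m$, with $G_j(\bar y)\ge0$ for all $j$. Then some index $i$ maximizing $y^i-\bar y^i$ satisfies $G_i(y)>0$.
\end{lemma}

\begin{proof}
Among the maximizing indices, choose $i$ with $y^i$ largest. Suppose that $y^j\ge y^i+g_{ij}$ for some $j\ne i$. Since $\bar y^j\le\bar y^i+g_{ij}$, we get $y^j-\bar y^j\ge y^i-\bar y^i$. So $j$ is also maximizing, and $y^j>y^i$. This contradicts the choice of $i$.
\end{proof}

\begin{proposition}\label{prop:stab}
Assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$. Let $(Y,Z,K)$ and $(\bar Y,\bar Z,\bar K)$ solve \eqref{frozen} for $\Gamma\in\HH$ and $\bar\Gamma\in\HH$ respectively. Then
\begin{equation}\label{stab}
\E|Y_t-\bar Y_t|^2\le2mc\int_t^\infty u^2(s)\,\E|\Gamma_s-\bar\Gamma_s|^2ds,\qquad t\ge0.
\end{equation}
In particular, \eqref{frozen} has at most one solution for each $\Gamma\in\HH$.
\end{proposition}

\begin{proof}
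Apply Lemma \ref{lem:max} to $W^i:=Y^i-\bar Y^i$, for which $V^i=Z^i-\bar Z^i$ and
\[
dA^i_t=\big[f_i(t,X_t,\Gamma_t,Z^i_t)-f_i(t,X_t,\bar\Gamma_t,\bar Z^i_t)\big]dt+e^{rt}dK^i_t-e^{rt}d\bar K^i_t.
\]
By Lemma \ref{lem:index}, the sets $E_i:=\{W^i=D,\ G_i(Y)>0\}$ cover $\{D>0\}$. The minimality condition gives $\one_{E_i}dK^i=0$, and $d\bar K^i\ge0$. So \eqref{drift} holds with $\psi=u|\Gamma-\bar\Gamma|$, and
\[
\E\big[\big((Y^i_t-\bar Y^i_t)^+\big)^2\big]\le c\int_t^\infty u^2(s)\,\E|\Gamma_s-\bar\Gamma_s|^2ds.
\]
Exchanging the two solutions and summing over $i$ proves \eqref{stab}. If $\Gamma=\bar\Gamma$, then $Y=\bar Y$. Equality of the martingale parts gives $Z=\bar Z$, and the equation then gives $K=\bar K$.
\end{proof}

\section{The main result}

\begin{theorem}\label{thm}
Let $r>0$ and assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$. Then \eqref{rbsde} has exactly one solution $(Y^i,Z^i,K^i)_{i\in\I}$ in $(\Sp\times\MM\times\KK)^m$. Moreover $dK^i_t=e^{-rt}\kappa^i_t\,dt$, where, almost everywhere,
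\[
0\le\kappa^i_t\le\max_{j\in\I}f_j(t,X_t,Y_t,Z^i_t)-f_i(t,X_t,Y_t,Z^i_t).
\]
\end{theorem}

\begin{proof}
By Propositions \ref{prop:ex} and \ref{prop:stab}, each $\Gamma\in\HH$ determines a unique solution $(Y,Z,K)$ of \eqref{frozen}. Put $\Phi(\Gamma):=Y\in\Sp\subset\HH$. Let $\lambda:=4mc$. Since $U$ is bounded, $\HH$ is a Hilbert space for the norm
\[
\|\Gamma\|_\HH^2:=\int_0^\infty u^2(t)\,e^{\lambda U(t)}\,\E|\Gamma_t|^2dt.
\]
We have $\int_0^su^2(t)e^{\lambda U(t)}dt\le e^{\lambda U(s)}/\lambda$. So \eqref{stab} and Fubini's theorem give
\[
\|\Phi(\Gamma)-\Phi(\bar\Gamma)\|_\HH^2\le\frac{2mc}{\lambda}\,\|\Gamma-\bar\Gamma\|_\HH^2=\frac12\,\|\Gamma-\bar\Gamma\|_\HH^2.
\]
Thus $\Phi$ has a unique fixed point. The solutions of \eqref{rbsde} are exactly the solutions of \eqref{frozen} with $\Gamma=Y$, so existence and uniqueness follow. The bound on $\kappa^i$ is that of Proposition \ref{prop:ex}.
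\end{proof}

Two remarks explain how we have read the statement in \cite{EO}. Neither is used in the proof.

\begin{remark}
The rate in \cite{EO} ranges over $\R^+$, and this must exclude $0$. Indeed $f_i=(1+t)^{-1}$ satisfies $\mathbf{[H1]}$, but for $r=0$ it makes the first integral in \eqref{rbsde} infinite. Likewise, the square integrability of $f_i(t,x,0,0)$ must be understood along $x=X_t$, which is how \cite{EO} uses it. It is not enough to assume it for each fixed $x$: the same integral diverges for $X_t=t$ and $f_i=e^{rt}\one_{\{|t-x|\le1\}}$.
\end{remark}

\begin{remark}\label{rem:jumps}
The spaces in \cite{EO} admit c\`adl\`ag paths, although the solution constructed there is continuous. For c\`adl\`ag solutions the usual minimality condition is $\int_0^\infty G_i(Y_{t-})\,dK^i_t=0$. With this condition every solution is continuous, so Theorem \ref{thm} gives uniqueness in the larger class too. Indeed, $Y^i_{t-}-Y^i_t=e^{rt}\Delta K^i_t\ge0$ for all $i$. By Lemma \ref{lem:index} with $y=Y_{t-}$ and $\bar y=Y_t$, the largest of these jumps occurs at an index with $G_i(Y_{t-})>0$, and so it is zero.

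If jumps were allowed and the condition were written with $Y_t$ in place of $Y_{t-}$, uniqueness would be false. Take $m=2$, $g_{12}=g_{21}=1$, $f_1=0$ and $f_2=r(1-e^{-r})^{-1}\one_{[1,2]}(t)$. Let $Z=0$, $K^2=0$ and $Y^2_t=\int_t^\infty e^{-r(s-t)}f_2(s)ds$, so that $0\le Y^2_t\le1=Y^2_1$. Then both $(Y^1,K^1)=(0,0)$ and $(Y^1,K^1)=(Y^2\one_{[0,1)},\,e^{-r}\one_{[1,\infty)})$ would give solutions.
\end{remark}

\end{document}
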